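# The Activation Cost of Local Hyper-Flow Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Local solvers for Hyper-Flow Diffusion (HFD) grow a set of activated vertices around the seeds. On graphs, this set can be kept inside the support of the optimum. On general submodular hypergraphs, the analysis of Thresholded Local HFD (Chaitanya et al., 2026) bounds its volume only through quantities observed during the run. We ask how much volume the best possible rule must activate. If the seeds and the optimal support together have volume $s$, the worst-case answer is $\Theta(s^2)$. A randomized rule finds the exact minimizer with expected activated volume $O(s^2)$, and every randomized algorithm needs $\Omega(s^2)$, already for one seed and inverse-polynomial relative accuracy. We also study the cost in terms of the seed mass $\mu$ and the regularization $\sigma$. A deterministic algorithm finds the exact minimizer with activated volume $O(\mu\log(\mu/\sigma))$, with no margin assumption. The optimal support always has volume at most $\mu$, yet no algorithm achieves $O(\mu)$: a factor $\log^{\Omega(1)}(\mu/\sigma)$ is necessary.

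## 1 Introduction

Hypergraphs describe data in which objects interact in groups, and submodular cut-costs let each group price its possible splits differently. Local clustering seeks a well-separated set near given seeds while reading little of the input. Local Hyper-Flow Diffusion (HFD) (Fountoulakis et al., 2021) reduces this task to a convex program with a sparse minimizer. A solver does not know the support of that minimizer in advance, and must discover it by activating vertices. Thresholded Local HFD (TL-HFD) (Chaitanya et al., 2026) makes this step explicit. It scores the boundary, activates the top $k$ vertices, and tracks the set of all vertices ever activated. The volume of this set is then bounded in terms of the subgradient norms and push margins that occur along the trajectory.

This raises a question that does not depend on any particular score: **how much volume must be activated, whatever the rule?** On graphs, HFD is $\ell_1$-regularized PageRank, and the exact minimizer can be found without activating any non-seed vertex outside its support (Martínez-Rubio et al., 2023). One might therefore expect a good enough rule to make hypergraph activation nearly free of waste. We show that no such rule exists, and we determine the worst-case overhead up to a constant factor. Our contributions are:

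1. **A quadratic upper bound.** Let $s$ be the volume of the seeds together with the optimal support. A randomized rule returns the exact minimizer with expected activated volume $O(s^2)$ (Theorem 1). The bound does not involve the seed mass, the regularization, the hyperedge sizes, or the size of the hypergraph.

2. **A matching lower bound.** Every randomized algorithm needs activated volume $\Omega(s^2)$, even with unlimited computation (Theorem 2). The hard instances have one seed, unit weights, and symmetric cut-costs.

3. **Exact solution at a cost nearly linear in the seed mass.** For seed mass $\mu$ and regularization $\sigma$, an explicit deterministic algorithm returns the exact minimizer with activated volume at most $\mu(10+\ln(\mu^2/\sigma))$ (Theorem 3).

4. **A superlinear lower bound in the seed mass.** There are instances on which every algorithm needs $\Omega(\mu\log^{1/18}(\mu/\sigma))$, and also $\Omega(\mu^{21/20})$ (Theorem 4).

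**Related Work.** Appendix A discusses local solvers, earlier lower bounds, and the origins of the techniques we use.

## 2 Preliminaries

**Submodular hypergraphs.** In a finite hypergraph $\mathcal H=(V,E)$, each hyperedge $e$ has a weight $\vartheta_e$ and a submodular cut-cost $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. We assume $\vartheta_e\ge1$, which fixes the unit of volume, and that no vertex is isolated. A cost is *symmetric* if $w_e(U)=w_e(e\setminus U)$.

**Degrees, volume, and norms.** Let $d_v=\sum_{e\ni v}\vartheta_e\ge1$, $D=\operatorname{diag}(d)$, and $\operatorname{vol}(U)=\sum_{v\in U}d_v$. We write $\|x\|_D^2=\sum_vd_vx_v^2$ and $\|\phi\|_\vartheta^2=\sum_e\vartheta_e\phi_e^2$. Positive parts and minima of vectors are coordinatewise.

**Lovász extensions.** Let $B_e$ be the base polytope of $w_e$. Its support function is
$$f_e(x)=\max_{\rho\in B_e}\langle\rho,x\rangle=\int_{\mathbb R}w_e(\{v\in e:x_v>h\})\,dh\ \ge0 .$$
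A vector $\rho\in B_e$ lies in $\partial f_e(x)$ exactly when $\rho(U)=w_e(U)$ for every superlevel set $U$ of $x|_e$ (Bach, 2013). The integral shows that $f_e(x_+)\le f_e(x)$. The positive and negative parts of any $\rho\in B_e$ each have $\ell_1$ norm at most $1$, so $f_e$ is $\sqrt2$-Lipschitz on $\mathbb R^e$. Writing $f=(f_e)_{e\in E}$, we get
$$\|f(x)-f(x')\|_\vartheta\le\sqrt2\,\|x-x'\|_D. \tag{1}$$

**HFD diffusion objective.** Fix a nonempty seed set $S$, $\delta>1$, and $0<\sigma\le1$. Let $\Delta_v=\delta d_v$ on $S$ and $\Delta_v=0$ elsewhere. HFD minimizes
$$F(x)=\tfrac12\|f(x)\|_\vartheta^2+\psi(x)-\langle\Delta,x\rangle,\qquad \psi(x)=\tfrac\sigma2\|x\|_D^2+\langle d,x\rangle,$$
over $x\ge0$. The minimizer $x^\star$ is unique. Our two size parameters are
$$s=\operatorname{vol}(S\cup\operatorname{supp}x^\star),\qquad \mu=\|\Delta\|_1 .$$
Fountoulakis et al. (2021, Lemma 2) show that $\operatorname{vol}(\operatorname{supp}x^\star)\le\mu$.

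**Flows and optimality.** Given heights $x\ge0$ and subgradients $\rho_e\in\partial f_e(x)$, hyperedge $e$ *takes* the amount $\vartheta_ef_e(x)\rho_e(v)$ from each $v\in e$. These amounts sum to zero over $e$. The *net mass* is $\mathrm{net}=\Delta-\sum_e\vartheta_ef_e(x)\rho_e$. By the KKT conditions, $x$ is a minimizer if and only if some choice of subgradients gives
$$\mathrm{net}_v=d_v(1+\sigma x_v)\ \text{ if }x_v>0,\qquad \mathrm{net}_v\le d_v\ \text{ if }x_v=0. \tag{2}$$
This criterion also holds for $\sigma=0$.

## 3 The Activation Cost of HFD

**Definition 1 (Activation model).** An algorithm is given $S$, $\delta$ and $\sigma$, and maintains an *activated set* $M$, initially $S$. A hyperedge is *seen* once it meets $M$. The algorithm knows the members, weight and cut-cost of each seen hyperedge, and the degrees of its members. The *boundary* $\partial M$ consists of the vertices outside $M$ that lie in a seen hyperedge. At each step the algorithm may add a boundary vertex to $M$. Its *activation cost* is the final value of $\operatorname{vol}(M)$.

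TL-HFD is an algorithm in this model, since its updates and boundary scores depend only on seen hyperedges and degrees. Its cost is the quantity $\operatorname{vol}(M_T)$ studied by Chaitanya et al. (2026, Theorem 3). The model charges nothing for computation or for scoring the boundary, so our lower bounds cover every choice of score, threshold and step size.

### 3.1 Guarantees in Terms of the Optimal Support

**Consistent instances.** A hypergraph is *consistent* if it would have produced everything observed so far. For a consistent $\mathcal H$ with minimizer $x$, define
$$P=\operatorname{supp}x\cap\partial M,\qquad O=P\cup\{v\in\partial M: v\text{ lies in an unseen hyperedge that meets }\operatorname{supp}x\}.$$
We call $(P,O)$ the *type* of $\mathcal H$. If $\mathcal H$ is the true input, then activating a vertex of $O$ makes progress: it activates a new support vertex, or reveals a new hyperedge that meets the support.

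**Lemma 1 (Crossing).** *Let two consistent instances have types $(P,O)$ and $(P',O')$. If $P\cap O'=P'\cap O=\emptyset$, then they have the same minimizer, and it is supported in $M$.*

*Proof.* See Appendix B.1. ∎

An instance whose minimizer is supported in $M$ has type $(\emptyset,\emptyset)$. By Lemma 1, if one such instance is consistent, then its minimizer is the true one. Until this happens, any two types cross in at least one direction. Algorithm 1 uses randomness to obtain the useful direction.

**Algorithm 1 (Activation by consistent guesses).** For $t=1,2,\dots$:

1. If some consistent instance has its minimizer supported in $M$, return that minimizer.
2. Let $\mathcal T$ be the set of types of consistent instances with $s\le t$. If $\mathcal T$ is empty, go to the next round.
3. Choose a distribution on $\mathcal T$ such that a sample $(P,O)$ satisfies $\Pr[P\cap O'\ne\emptyset]\ge\frac12$ for every $(P',O')\in\mathcal T$.
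4. Draw a sample and activate $P$.

**Theorem 1 (Quadratic upper bound).** *The distribution in Step 3 always exists. Algorithm 1 returns $x^\star$, and its expected activation cost is $O(s^2)$.*

*Proof.* See Appendix B.2. ∎

To state the lower bounds, say that a run *succeeds within budget $b$* if its activation cost is at most $b$ and it returns $x\ge0$ with $F(x)\le F(x^\star)+1$.

**Theorem 2 (Quadratic lower bound).** *For every $n\ge20$ there is a distribution over single-seed instances with unit weights, symmetric cut-costs, $s\le100n$, and $\mu/\sigma=n^{O(1)}$, on which every randomized algorithm succeeds within budget $n^2/20$ with probability at most $1/2$.*

*Proof.* See Appendix C.3. ∎

**Interpretation.** On a graph, raising one vertex can only increase the flow delivered to the others. This is why safe activations are easy to recognize there. Inside a hyperedge, all flows share the factor $f_e(x)$, so raising one vertex can also reduce the flow delivered to another. We use this effect to encode a search among $n^2$ locations. The minimizer identifies the correct location using only $O(n)$ vertices, but an algorithm cannot tell in advance which vertices these are.

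**Remark 1 (Accuracy).** Since $|F(x^\star)|\le2\mu^2/\sigma$ (Appendix B.3), Theorem 2 applies at relative error $s^{-O(1)}$. At this accuracy, no solver for general submodular hypergraphs has activation cost nearly linear in $s$.

### 3.2 Guarantees in Terms of the Seed Mass

In the instances of Theorem 2, $\mu$ is much larger than $s$. When the two are comparable and $\sigma$ is not very small, the quadratic loss can be avoided.

**Proximal redistribution.** For $\eta>0$, define
$$h_e(x)=\min_{y\in\mathbb R^e}\ \tfrac12f_e(y)^2+\tfrac1{2\eta}\|y-x|_e\|_2^2,$$
and let $\operatorname{prox}_e(x)$ be the minimizer, extended by zero. Let $F_\eta$ be $F$ with each $\frac12f_e^2$ replaced by $h_e$. For $\phi\in\mathbb R_+^E$, define
$$u(\phi)=\arg\min_{u\in\mathbb R^V}\ \sum_e\vartheta_e\phi_ef_e(u)+\tfrac12\|u\|_D^2-\langle\Delta,u\rangle .$$

**Algorithm 2 (Diffuse, screen, solve).** Set $\eta=\sigma/(160\mu^2)$, $\gamma=\sigma\eta/(1+\sigma\eta)$, $T=\lceil\gamma^{-1}\ln(1/\eta)\rceil$, and $q^{(0)}=x^{(0)}=0$.

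1. For $t=0,\dots,T-1$, compute
$$q^{(t+1)}=\gamma\Delta+(1-\gamma)\Big[\min\{q^{(t)},d\}+\sigma\sum_e\vartheta_e\operatorname{prox}_e(x^{(t)})\Big],$$
set $x^{(t+1)}=\sigma^{-1}D^{-1}(q^{(t+1)}-d)_+$, and activate $\operatorname{supp}x^{(t+1)}$.
2. Choose $t\in\{1,\dots,T\}$ minimizing $F_\eta(x^{(t)})$, and set $\hat x=x^{(t)}/(1+2\eta)$.
3. Activate every vertex $v$ with $u(f(\hat x))_v>\frac12$.
4. Return the minimizer of $F$ among nonnegative vectors supported in $M$.

**Theorem 3 (Exact solution).** *Algorithm 2 runs in the activation model and returns $x^\star$. Its activation cost is at most $\mu\,(10+\ln(\mu^2/\sigma))$.*

*Proof.* See Appendix B.3. ∎

**Interpretation.** In Step 1, a vertex is activated only after it has collected mass $d_v$, and this stored mass then leaks at rate at most $\gamma$. New volume can therefore be activated at an average rate of only $\gamma\mu$. The optimization error decays at the same rate $\gamma$, so each constant-factor gain in accuracy costs volume $O(\mu)$. At polynomial accuracy, Step 3 captures the entire optimal support, including vertices whose optimal heights are arbitrarily small.

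**Theorem 4 (Superlinear lower bound).** *For every $n\ge20$ there is a distribution over single-seed instances with unit weights, symmetric cut-costs, $\mu=O(n^{20})$, and $\ln(\mu/\sigma)=O(n^{17}\log n)$, on which every randomized algorithm succeeds within budget $n^{21}/400$ with probability at most $1/2$. This budget is both $\Omega(\mu^{21/20})$ and $\Omega(\mu\log^{1/18}(\mu/\sigma))$.*

*Proof.* See Appendix C.4. ∎

**Summary of guarantees.** The worst-case activation cost of computing $x^\star$ is as follows.

| Parameter | Graphs (known) | Submodular hypergraphs: upper bound | Submodular hypergraphs: lower bound |
|---|---|---|---|
| $s$ | $s$ | $O(s^2)$ | $\Omega(s^2)$ |
| $\mu,\sigma$ | $O(\mu)$ | $\mu(10+\ln(\mu^2/\sigma))$ | $\Omega(\mu\log^{1/18}(\mu/\sigma))$ |

**Conclusion.** On general submodular hypergraphs, activating vertices outside the optimal support is unavoidable. In the worst case the overhead is a factor $\Theta(s)$ relative to the optimal support, and a factor polylogarithmic in $\mu/\sigma$ relative to the seed mass.

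**Limitations.** Our results measure activated volume, and we report no experiments. Algorithm 1 is a query strategy with no bound on its computation, and Algorithm 2 is not tuned for speed. The exponent of the logarithm remains open between $1/18$ and $1$. The lower bounds use large hyperedges and do not settle bounded rank or cardinality-based costs. They also concern accurate optimization, with exponentially small $\sigma$ in Theorem 4, so they do not preclude finding a good sweep cut more cheaply.

## References

- S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC, 2016.
- A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs. Separations in query complexity based on pointer functions. STOC, 2016.
- R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.
- F. Bach. Learning with submodular functions: a convex optimization perspective. Foundations and Trends in Machine Learning, 2013.
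- C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.
- M. Blum, R. Impagliazzo. Generic oracles and oracle classes. FOCS, 1987.
- M. Chaitanya, S. Dalleiger, L. Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.
- G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
- O. Fercoq, A. Gramfort, J. Salmon. Mind the duality gap: safer rules for the Lasso. ICML, 2015.
- K. Fountoulakis, P. Li, S. Yang. Local hyper-flow diffusion. NeurIPS, 2021.
- K. Fountoulakis, D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138, 2026.
- K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. Mahoney. Variational perspective on local graph clustering. Mathematical Programming, 2019.
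- M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. FOCS, 2015.
- P. Li, N. He, O. Milenkovic. Quadratic decomposable submodular function minimization: theory and practice. JMLR, 2020.
- D. Martínez-Rubio, E. Wirth, S. Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. COLT, 2023.
- Y. Nesterov. Gradient methods for minimizing composite functions. Mathematical Programming, 2013.
- Z. Wei, M. Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.
- B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

# Appendix

## A Related Work

**Solvers for HFD.** Fountoulakis et al. (2021) solve HFD by alternating minimization, using the hyperedge projections of Li et al. (2020). They leave open whether its running time can be bounded through the optimal support alone. Theorem 2 limits any such bound, for any solver, to be at least quadratic in $s$. The closest work is Chaitanya et al. (2026), from which we take the cumulative activated set as the object of study. Their bound is specific to TL-HFD and depends on the trajectory. Theorems 1 and 3 give bounds that depend only on the instance.

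**Local solvers on graphs.** For $\ell_1$-regularized PageRank, proximal gradient iterates stay inside the optimal support (Fountoulakis et al., 2019). So do the active-set methods of Martínez-Rubio et al. (2023) and Wei and Yang (2026). Zhou (2026) obtains accelerated local running times. Theorem 2 shows that support containment cannot be extended to general submodular costs.

**Lower bounds.** Fountoulakis and Martínez-Rubio (2026) show that one particular method, FISTA, can make costly spurious activations on graphs. Bertram and Jensen (2026) and Cui et al. (2026) prove query lower bounds for PageRank estimation on graphs. We know of no earlier lower bound that forces every algorithm to explore much more than the optimal support of a diffusion.

**Techniques.** Theorem 1 adapts the classical argument that decision-tree complexity is at most quadratic in certificate complexity (Blum and Impagliazzo, 1987). We add a minimax step because crossing may hold in only one direction. The search problem behind Theorem 2 is modeled on pointer functions (Göös et al., 2015; Ambainis et al., 2016) and cheat sheets (Aaronson et al., 2016). The new step is to realize its certificate as the support of an HFD minimizer.

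Step 1 of Algorithm 2 is a dual gradient method (Nesterov, 2013) applied to Moreau envelopes. Charging volume to retained mass goes back to Andersen et al. (2006). Step 3 is a safe screening rule in the spirit of Fercoq et al. (2015). A factor-two change of threshold is also used to create a margin by Fountoulakis and Martínez-Rubio (2026).

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1: Crossing

Let the instances be $\mathcal H$ and $\mathcal H'$, with minimizers $x$ and $x'$. Rename the vertices outside $M\cup\partial M$ so that the instances share none of them, and extend $x,x'$ by zero. Degrees agree on the shared vertices.

Let $E_0$ be the set of seen hyperedges. Let $E_1$ be the set of unseen hyperedges of $\mathcal H$ that meet $\operatorname{supp}x$, and define $E_1'$ likewise. On the union of the vertex sets, keeping the original numbers $d_v$, put
$$\widetilde F(y)=\tfrac12\sum_{e\in E_0\sqcup E_1\sqcup E_1'}\vartheta_ef_e(y)^2+\psi(y)-\langle\Delta,y\rangle .$$

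An unseen hyperedge avoids $M$. So every member of a hyperedge in $E_1'$ either belongs only to $\mathcal H'$ or lies in $O'$. Since $P\cap O'=\emptyset$, the vector $x$ vanishes on these hyperedges. It also vanishes on the hyperedges of $\mathcal H$ outside $E_0\cup E_1$. Hence none of the added or deleted hyperedges carries flow at $x$, and condition (2) for $\mathcal H$ shows that $x$ minimizes $\widetilde F$ over $y\ge0$.

By symmetry, $x'$ also minimizes $\widetilde F$. Strict convexity gives $x=x'$. The common support lies in $M\cup\partial M$, and its intersection with $\partial M$ is $P=P'\subseteq P\cap O'=\emptyset$. ∎

### B.2 Proof of Theorem 1: Quadratic upper bound

The stopping rule is correct by the discussion after Lemma 1. Consider a round that does not stop and has $\mathcal T\ne\emptyset$. The set $\mathcal T$ is finite, because its elements are pairs of subsets of $\partial M$.

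For $a,b\in\mathcal T$, let $R_{ab}=1$ if $P_a\cap O_b\ne\emptyset$, and $R_{ab}=0$ otherwise. Lemma 1 gives $R_{ab}+R_{ba}\ge1$, including when $a=b$. Thus $\lambda^\top R\lambda\ge\frac12$ for every distribution $\lambda$. By the minimax theorem,
$$\max_{\lambda'}\min_\lambda\ \lambda'^\top R\lambda=\min_\lambda\max_{\lambda'}\ \lambda'^\top R\lambda\ \ge\tfrac12 .$$
This gives the distribution in Step 3.

Once $t\ge s$, the true type belongs to $\mathcal T$. Conditional on the past, each such round makes progress with probability at least $\frac12$. The optimal support has at most $s$ vertices and meets at most $s$ hyperedges, so progress occurs at most $2s$ times. The number of rounds $\tau$ is therefore stochastically dominated by $\lceil s\rceil$ plus a sum of $\lfloor2s\rfloor$ independent geometric variables of mean $2$. Hence $\mathbb E[\tau^2]=O(s^2)$.

Round $t$ activates volume at most $t$. The total cost is at most $\operatorname{vol}(S)+\tau^2$, which proves the bound. ∎

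### B.3 Proof of Theorem 3: Exact solution

**Auxiliary Lemma 1 (Quadratic growth).** *Let $x^\circ$ minimize $F$ over $x\ge0$, where $\sigma=0$ is allowed, and put $\phi=f(x^\circ)$. Then $x^\circ$ minimizes*
$$F^\phi(x)=\sum_e\vartheta_e\phi_ef_e(x)+\psi(x)-\langle\Delta,x\rangle$$
*over $x\ge0$, and $F(x)-F(x^\circ)\ge\frac12\|f(x)-\phi\|_\vartheta^2$ for all $x\ge0$.*

*Proof.* At $x^\circ$, the optimality conditions of $F^\phi$ coincide with (2). The inequality follows from the identity $F(x)=F^\phi(x)+\frac12\|f(x)-\phi\|_\vartheta^2-\frac12\|\phi\|_\vartheta^2$. ∎

**Auxiliary Lemma 2 (Screening).** *If $\hat x\ge0$ and $F(\hat x)-F(x^\star)\le\frac1{20}$, then the set $\{v:u(f(\hat x))_v>\frac12\}$ contains $\operatorname{supp}x^\star$ and has volume at most $2\mu$.*

*Proof.* Replacing $u$ by $u_+$ increases no term of the objective defining $u(\phi)$, so $u(\phi)\ge0$. Its optimality condition is
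$$Du=\Delta-\sum_e\vartheta_e\phi_e\rho_e,\qquad\rho_e\in\partial f_e(u). \tag{3}$$
Summing the coordinates gives $\langle d,u\rangle=\mu$, which proves the volume bound.

Now take $\phi=f(x^\star)$, $u=u(\phi)$, and $x=(u-\mathbf 1)_+/\sigma$. Superlevel sets of $x$ are superlevel sets of $u$, so the vectors $\rho_e$ in (3) lie in $\partial f_e(x)$. The resulting subgradient of $F^\phi$ at $x$ is
$$\sigma Dx+d-Du=D(\mathbf 1-u)_+ .$$
It is nonnegative and vanishes on $\operatorname{supp}x$. So $x$ minimizes the strictly convex function $F^\phi$, and Auxiliary Lemma 1 gives $x=x^\star$. Thus $\operatorname{supp}x^\star=\{v:u_v>1\}$.

Let $\hat\phi=f(\hat x)$ and $\hat u=u(\hat\phi)$. Adding the strong convexity inequalities at the two minimizers and applying (1),
$$\|u-\hat u\|_D^2\le\sum_e\vartheta_e(\phi_e-\hat\phi_e)\big(f_e(\hat u)-f_e(u)\big)\le\sqrt2\,\|\phi-\hat\phi\|_\vartheta\,\|u-\hat u\|_D .$$
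Auxiliary Lemma 1 gives $\|\phi-\hat\phi\|_\vartheta^2\le\frac1{10}$. Hence $\|u-\hat u\|_\infty\le\|u-\hat u\|_D\le1/\sqrt5<\frac12$, which proves the containment. ∎

*Proof of Theorem 3.*

**Properties of the proximal map.** The Moreau envelope $h_e$ is convex, and its gradient $(x|_e-\operatorname{prox}_e(x))/\eta$ is $1/\eta$-Lipschitz. This gradient sums to zero, because $f_e$ is invariant under constant shifts. For $x\ge0$ we have $\operatorname{prox}_e(x)\ge0$, because $f_e(y_+)\le f_e(y)$. By Cauchy–Schwarz,
$$f_e(x)^2\le\big(f_e(y)+\sqrt2\|y-x|_e\|_2\big)^2\le(1+2\eta)\big(f_e(y)^2+\|y-x|_e\|_2^2/\eta\big).$$
Thus $h_e\le\frac12f_e^2\le(1+2\eta)h_e$. By homogeneity,
$$F_\eta(x)\le F(x),\qquad F\big(x/(1+2\eta)\big)\le F_\eta(x)/(1+2\eta). \tag{4}$$

Put $G=\sum_e\vartheta_eh_e$. Since $\gamma/\eta=(1-\gamma)\sigma$ and $\min\{q^{(t)},d\}=q^{(t)}-\sigma Dx^{(t)}$, the update in Step 1 can be written as
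$$q^{(t+1)}=(1-\gamma)q^{(t)}+\gamma\big(\Delta-\nabla G(x^{(t)})\big). \tag{5}$$

**Locality.** If $x$ vanishes on $e$, then so do $f_e(x)$, $h_e(x)$ and $\operatorname{prox}_e(x)$. Also, $u(\phi)$ vanishes at every non-seed vertex that lies in no hyperedge with $\phi_e>0$. All four steps therefore use only seen hyperedges, and every newly activated vertex is on the boundary.

**Volume activated in Step 1.** By induction, $q^{(t)}\ge0$ and $q^{(t+1)}\ge(1-\gamma)\min\{q^{(t)},d\}$. By (5), $\|q^{(t)}\|_1\le\mu$. A vertex in $\operatorname{supp}x^{(t')}$ has $q_v^{(t')}>d_v$, so $q_v^{(t)}\ge(1-\gamma)^{t-t'}d_v$ for all $t\ge t'$.

Let $a_t$ be the volume that enters the support for the first time at step $t$, and put $b_t=\sum_{t'\le t}(1-\gamma)^{t-t'}a_{t'}$. Then $b_t\le\mu$ and $a_t=b_t-(1-\gamma)b_{t-1}$. Hence
$$\sum_{t=1}^Ta_t=b_T+\gamma\sum_{t=1}^{T-1}b_t\le\mu\big(1+\ln(1/\eta)\big).$$

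**Accuracy after Step 2.** Define affine functions by $\mathcal L_0=0$ and
$$\mathcal L_{t+1}(x)=(1-\gamma)\mathcal L_t(x)+\gamma\big[G(x^{(t)})+\langle\nabla G(x^{(t)}),x-x^{(t)}\rangle-\langle\Delta,x\rangle\big].$$
By (5), $\nabla\mathcal L_t=-q^{(t)}$, so $x^{(t)}$ minimizes $\mathcal L_t+\psi$ over $x\ge0$. Call the minimum $\Psi_t$, and note that $\Psi_0=0$. Put $\varepsilon_t=\|x^{(t+1)}-x^{(t)}\|_D^2$. Strong convexity of $\psi$ and smoothness of $G$ give
$$\Psi_{t+1}\ge(1-\gamma)\Big(\Psi_t+\frac\sigma2\varepsilon_t\Big)+\gamma\Big(F_\eta(x^{(t+1)})-\frac{\varepsilon_t}{2\eta}\Big)=(1-\gamma)\Psi_t+\gamma F_\eta(x^{(t+1)}).$$
Let $\theta=(1-\gamma)^T\le\eta$. Unrolling this recursion, and then using convexity of $G$ and (4),
$$(1-\theta)\min_{1\le t\le T}F_\eta(x^{(t)})\le\Psi_T\le\mathcal L_T(x^\star)+\psi(x^\star)\le(1-\theta)F(x^\star)+\theta\,\psi(x^\star).$$

Since $F(x^\star)\le0$, we have $\frac\sigma2\|x^\star\|_D^2\le\psi(x^\star)\le\langle\Delta,x^\star\rangle\le\mu\|x^\star\|_D$. So $\psi(x^\star)$ and $|F(x^\star)|$ are both at most $\langle\Delta,x^\star\rangle\le C_0:=2\mu^2/\sigma$. By (4),
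$$F(\hat x)\le\frac{F(x^\star)+2\eta C_0}{1+2\eta}\le F(x^\star)+4\eta C_0=F(x^\star)+\tfrac1{20}.$$

**Total cost.** By Auxiliary Lemma 2, $M$ contains $\operatorname{supp}x^\star$ after Step 3, so Step 4 returns $x^\star$. The seeds cost at most $\mu$ and Step 3 costs at most $2\mu$. The total is at most $\mu(4+\ln(160\mu^2/\sigma))\le\mu(10+\ln(\mu^2/\sigma))$. ∎

## C Proofs of the Lower Bounds

We first construct a system of affine functions whose sparse solution is hard to find (C.1). We then realize the system by hyperedges (C.2). One copy gives Theorem 2, and many copies in series give Theorem 4.

### C.1 A sparse solution that is hard to find

Fix $n\ge20$ and put
$$L=n^2,\qquad m=3n+2,\qquad K=8mL^2,\qquad\Gamma=4nK^2 .$$
For $j\in[n]$, let $\omega_j=(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$, and define $\chi_j(\xi)=L(1-\langle\omega_j,\xi\rangle)$ for $\xi\in\mathbb R^2$. Since $\sin(\pi/n)\ge2/n$,
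$$\chi_j(\omega_j)=0,\qquad8\le\chi_j(\omega_{j'})\le2L\quad(j\ne j'). \tag{6}$$

Write $y\in\mathbb R^m$ as $(p,\xi_0,\xi_1,\dots,\xi_n)$, with $p\in\mathbb R^n$ and $\xi_l\in\mathbb R^2$. We define $N=1+n^2(2m+2)$ *cells*, each with an affine function $\ell_v(y)=b_v+\langle a_v,y\rangle$. In the table, $l,j\in[n]$ and $r\in[m]$.

| Kind of cell | $\ell_v(y)$ |
|---|---|
| guard | $2-\sum_lp_l$ |
| row cell $(l,j)$ | $1+Kp_l-\chi_j(\xi_l)$ |
| key cell $(l,j)$ | $1-3L(1-p_l)+\chi_j(\xi_0)$ |
| memory cell $(l,j,r,\pm)$ | $2\pm y_r-L(1-p_l)-\chi_j(\xi_0)$ |

A cell *reads* the coordinates that appear in its formula. Their number $\nu_v$ is $n$ for the guard, $3$ for row and key cells, and $3$ or $4$ for memory cells. A *class* consists of all cells of one kind with one value of $\nu_v$. The constant $b_v$ depends only on the kind. The cells whose first two indices are $(l,j)$ form *block* $(l,j)$.

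A *secret* is a tuple $I=(i;j_1,\dots,j_n)\in[n]^{n+1}$, and its *marked block* is $(i,j_i)$. Define $y^I$ by
$$p_i=1,\quad p_l=0\ \ (l\ne i),\qquad\xi_0=\omega_{j_i},\qquad\xi_l=\omega_{j_l}\ \ (l\in[n]).$$
Distinct secrets satisfy $\|y^I-y^{I'}\|_\infty>2/n$.

Call the following $9n+4$ cells *live*:

- the guard;
- the row cells $(l,j_l)$ with $l\ne i$;
- all row cells and key cells with first index $i$;
- the memory cells of the marked block.

The other cells are *dead*. Substituting (6) into the table gives
$$\ell_v(y^I)\in[1,2K]\ \text{ for live }v,\qquad\ell_v(y^I)\in[1-3L,-1]\ \text{ for dead }v. \tag{7}$$

**Auxiliary Lemma 3 (Hidden parameters).** *For each secret $I$ there are numbers $c_v\in[1/K,\Gamma]$ such that $z_v=\ell_v(y^I)_+/c_v$ has the following properties.*

- *(a) $0\le z_v\le K$ and $\sum_vz_va_v=-y^I$.*
- *(b) The guard has $c_v=1/K$, the row cells $(l,j_l)$ with $l\ne i$ have $c_v=1$, and all other cells outside the marked block have $c_v=\Gamma$.*
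- *(c) The sum of $z_v$ over each class does not depend on $I$.*

*Proof.* Use the values in (b). In the marked block, give the row cell $c_v=\Gamma$ and the key cell $c_v=1/(2mL)$. The guard, the row cells $(l,j_l)$ with $l\ne i$, and the marked key cell all have $\ell_v(y^I)=1$. Their values $z_v$ are therefore $K$, $1$ and $2mL$, respectively.

Write $[\omega]_l\in\mathbb R^m$ for the vector with $\omega$ in position $\xi_l$ and zeros elsewhere, and write $\mathbf p_l$ for the unit vector of coordinate $p_l$. Let $Z$ be the sum of $z_va_v$ over the $2n-1$ live cells with $c_v=\Gamma$. Every cell has $\|a_v\|_\infty\le K$, so $\|Z\|_\infty\le2n(2K/\Gamma)K=1$. Put
$$R=y^I+Z+L\sum_{l\ne i}[\omega_{j_l}]_l,\qquad\text{so that}\quad\|R\|_\infty\le L+2 .$$
Give memory cell $(i,j_i,r,\pm)$ the value $z_v=L\mp R_r/2\in[1,2L]$. Its function value $\ell_v(y^I)$ lies in $[1,3]$, so $c_v=\ell_v(y^I)/z_v$ is in the required range.

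The contributions to $\sum_vz_va_v$ are:

| Cells | Contribution |
|---|---|
| guard | $-K\sum_l\mathbf p_l$ |
| row cells $(l,j_l)$, $l\ne i$ | $\sum_{l\ne i}(K\mathbf p_l+L[\omega_{j_l}]_l)$ |
| marked key cell | $2mL\,(3L\mathbf p_i-L[\omega_{j_i}]_0)$ |
| marked memory cells | $2mL\,(L\mathbf p_i+L[\omega_{j_i}]_0)-R$ |
| remaining live cells | $Z$ |

Since $K=8mL^2$, they add up to $-y^I$. This proves (a).

For (c), the multiset $\{\chi_j(\omega_{j_i}):j\in[n]\}$ does not depend on $j_i$. This settles the row and key classes. Each $\pm$ pair of marked memory cells has total $2L$. Exactly three of these pairs read three coordinates, and the other $m-3$ pairs read four. ∎

A *probe* of a block returns the numbers $c_v$ of all its cells.

**Auxiliary Lemma 4 (Search).** *For a uniformly random secret, any adaptive strategy hits the marked block within its first $Q$ probes with probability at most $2\sqrt Q/n$.*

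*Proof.* We may assume that the strategy is deterministic. Run it for $Q$ probes against a reference oracle that returns $c_v=1$ for every row cell $(l,j_l)$, $l\in[n]$, and $c_v=\Gamma$ for all other cells in blocks. This oracle does not depend on $i$. By (b), it agrees with the true oracle until the marked block is probed. The required probability is therefore $1/n$ times the expected number of indices $l$ for which the reference run probes $(l,j_l)$.

At most $\sqrt Q$ indices $l$ receive more than $\sqrt Q$ probes. Now fix $l$ and all $j_{l'}$ with $l'\ne l$. The probes with first index $l$ follow a fixed sequence until they hit $(l,j_l)$. They hit it within $\sqrt Q$ attempts with probability at most $\sqrt Q/n$. The expected number is thus at most $2\sqrt Q$. ∎

### C.2 Realization by hyperedges

All weights $\vartheta_e$ below equal $1$. We allow cut-costs above $1$ for the moment and rescale them afterwards. An *edge of conductance $c$*, or resistance $1/c$, has Lovász extension $\sqrt c\,|x_u-x_v|$ and carries $c(x_u-x_v)$ from $u$ to $v$. A *loop* is a singleton hyperedge, which only adds to the degree.

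Take one vertex for each cell and two more vertices, $\top$ and $\bot$. Put $X=2K$. Heights $x$ are *in position $I$* if $x_\top-x_\bot=X$ and $x_v-x_\bot=z_v$ for every cell.

**Auxiliary Lemma 5 (Realization).** *Let $\beta_v\in[0,2L]$ be constant on each class. There are $2m+1$ hyperedges with symmetric submodular costs and a number $\Pi=O(n^{20})$, all independent of $I$, with the following properties. Every hyperedge contains $\top$ and $\bot$, and cell $v$ lies in $2\nu_v+1$ of them. In position $I$, for suitable subgradients, they take $\Pi$ from $\top$ and deliver $\beta_v+L\ell_v(y^I)$ to each cell $v$.*

*Proof.* Let $t=t^+-t^-$ be a vector on the cells, split into positive and negative parts, and let $\Theta\ge\|t\|_1$. Consider
$$\sum_vt_v^+|x_v-x_\bot|+\sum_vt_v^-|x_\top-x_v|+\Big(\Theta-\sum_vt_v^-\Big)|x_\top-x_\bot| .$$
This is the Lovász extension of a weighted graph cut function, which is symmetric and submodular. It is everywhere at least the linear form
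$$\Theta(x_\top-x_\bot)+\sum_vt_v(x_v-x_\bot),$$
with equality when $x_\bot\le x_v\le x_\top$ for all cells. So in position $I$ the coefficients of this form are a subgradient. If the hyperedge has value $\phi$ there, it takes $\phi\Theta$ from $\top$ and delivers $-\phi t_v$ to $v$.

*Coordinate hyperedges.* Let $A=\max_r\sum_v|a_{vr}|$. The table of cells gives $A=O(nK+NL)=O(n^6)$. For each $r\in[m]$ and each sign, let $e_{r,\pm}$ consist of $\top$, $\bot$ and the cells that read $y_r$, with
$$t_v=\pm\sqrt{L/2}\,a_{vr},\qquad\Theta=\sqrt{L/2}\,A .$$
By Auxiliary Lemma 3(a), its value in position $I$ is
$$f_{e_{r,\pm}}(x)=\sqrt{L/2}\,\big(AX\mp y_r^I\big). \tag{8}$$
The pair delivers $La_{vr}y_r^I$ to $v$ and takes $LA^2X$ from $\top$.

*Constant terms.* Put $\pi_v=\beta_v+Lb_v$ and $Y=\sqrt{3K\|\pi\|_1}>0$. The last hyperedge contains $\top$, $\bot$ and all cells, with
$$t=-\pi/Y,\qquad\Theta=\frac{Y^2+\langle\pi,z\rangle}{XY}.$$
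By Auxiliary Lemma 3(c), $\Theta$ does not depend on $I$. Since $|\langle\pi,z\rangle|\le K\|\pi\|_1$, we have $\|t\|_1\le\Theta\le2\|t\|_1$. The value in position $I$ is $Y$. So this hyperedge delivers $\pi_v$ to $v$ and takes $\Theta Y\le2\|\pi\|_1=O(n^7)$ from $\top$.

In total, cell $v$ receives $\pi_v+L\langle a_v,y^I\rangle=\beta_v+L\ell_v(y^I)$, and $\Pi=mLA^2X+\Theta Y=O(n^{20})$. ∎

**Rescaling and decoding.** *Rescaling by $\Lambda$* multiplies cut-costs by $\Lambda^{-1/2}$, heights by $\Lambda$, and $\sigma$ by $1/\Lambda$. It preserves degrees, flows, and condition (2).

Let $x^\circ$ be in position $I$ and then rescaled by some $\Lambda\ge8$. Suppose that
$$\|f(x)-f(x^\circ)\|_\vartheta\le2 . \tag{9}$$
By (8), the number $(f_{e_{r,-}}(x)-f_{e_{r,+}}(x))/\sqrt{2L\Lambda}$ is within $4/\sqrt{2L\Lambda}\le1/n$ of $y_r^I$. Distinct vectors $y^I$ are more than $2/n$ apart. Hence any $x$ satisfying (9) determines $I$, without any probe.

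### C.3 Proof of Theorem 2: Quadratic lower bound

**Construction.** Draw $I$ uniformly, and let $\sigma_0=1/(2K)$. Take the hyperedges of Auxiliary Lemma 5 with $\beta_v=2\nu_v+2\le L$. Join each cell $v$ to $\bot$ by an edge of conductance $Lc_v-\sigma_0\beta_v>0$. Then $d_v=\beta_v$. Add $\lceil\Pi+3L^2N\rceil$ loops at $\bot$. The only seed is $\top$, with mass $\mu=\Pi+d_\top(1+\sigma_0X)$.

**The minimizer.** Let $x^\circ$ be in position $I$ with $x^\circ_\bot=0$. We check (2) with $\sigma=\sigma_0$.

- The seed has net mass $d_\top(1+\sigma_0X)$.
- A live cell has net mass $d_v+L\ell_v(y^I)-(Lc_v-\sigma_0d_v)z_v=d_v(1+\sigma_0z_v)$.
- A dead cell has height zero and net mass $d_v+L\ell_v(y^I)\in[-3L^2,d_v]$, by (7).
- By conservation, $\bot$ has net mass at most $\Pi+3L^2N\le d_\bot$.

So $x^\circ$ is the minimizer. Its support consists of the seed and the live cells, and
$$s\le(2m+1)+(2n+2)+10(9n+3)\le100n .$$
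All cut-costs are $n^{O(1)}$. Rescale by a fixed $\Lambda=n^{O(1)}$, at least $8$, that makes them at most $1$ for every secret. Then $\mu/\sigma=n^{O(1)}$.

**The query bound.** Only the edges from cells to $\bot$ depend on $I$. In particular, $\delta$, $\sigma$ and all degrees do not. Stop the algorithm before its cost would exceed $n^2/20$. It then never activates $\bot$, and each activation of a cell can be simulated with at most one probe.

By Auxiliary Lemma 1, the output of a successful run satisfies (9). One further probe then hits the marked block. This uses at most $n^2/20+1\le n^2/16$ probes in all. By Auxiliary Lemma 4, success has probability at most $1/2$. ∎

### C.4 Proof of Theorem 4: Superlinear lower bound

We pass the same mass through many independent copies of the search problem. Each copy retains mass $O(n^3)$ and costs volume $\Omega(n^4)$ to solve. We first construct an exact minimizer for $\sigma=0$.

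**One layer.** Take the hyperedges of Auxiliary Lemma 5 with $\beta_v=2\nu_v+3+L$, and add the following.

- One hyperedge with Lovász extension $\kappa\sum_v(|x_\top-x_v|+|x_v-x_\bot|)$, where $\kappa^2NX=3L^2$ and the sum is over all cells.
- For each cell, a path $v,v',v'',\bot$ through two new vertices. Its three resistances are $\varrho$, $\frac1{Lc_v}-2\varrho$ and $\varrho$, where $\varrho=\frac1{3L\Gamma}$. All three are positive.
- Loops that raise the degrees of $v'$ and $v''$ to $L$.

Each cell now has $d_v=2\nu_v+3$. Put the heights in position $I$ with $x_\bot=\varrho$, and abbreviate $\ell_v=\ell_v(y^I)$. The hyperedges of Auxiliary Lemma 5 deliver $d_v+L(1+\ell_v)$ to cell $v$.

The added hyperedge has value $\kappa NX$. It sends $3L^2$ from $\top$ to each cell, and $3L^2$ from each live cell to $\bot$. A dead cell has $x_v=x_\bot$, so by the choice of subgradient it can send any amount in $[-3L^2,3L^2]$ to $\bot$.

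*Live cells.* Send the nonnegative flows $L(\ell_v+1)$, $L\ell_v$ and $L(\ell_v-1)$ along the three path edges. The corresponding height drops add up to $\ell_v/c_v=z_v$, so they define positive heights for $v'$ and $v''$. The net masses of $v,v',v''$ are $d_v,L,L$, as (2) requires.

*Dead cells.* Set $x_{v'}=x_{v''}=0$. Each of these two vertices receives $1\le L$. To have net mass $d_v$, the cell needs an additional $1-L(1+\ell_v)$. By (7), this amount lies in $[0,3L^2]$, so the added hyperedge can supply it.

Thus (2) holds with $\sigma=0$ at every vertex of the layer other than $\top$ and $\bot$. The layer takes $\Pi'=\Pi+3L^2N$ from $\top$, and these inner vertices retain
$$W=\sum_{\text{cells }v}d_v+2L(9n+4)+2(N-9n-4)=O(n^3).$$
Neither quantity depends on $I$. By conservation, $\bot$ receives $\Pi'-W$.

**Layers in series.** Take $h=n^{17}$ layers with independent uniform secrets, and vertices $o_0,\dots,o_h$. Layer $t$ has $\top=o_{t-1}$ and $\bot=o_t$. Rescale its costs and heights by
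$$\Lambda_t=\Lambda(1+X/\varrho)^{h-t}.$$
Since $\Lambda_t\varrho=\Lambda_{t+1}(\varrho+X)$, neighboring layers assign the same height to $o_t$.

Add a vertex $o_{h+1}$ of height zero and an edge $o_{t-1}o_t$ for each $t\in[h+1]$. This fixes the degrees of $o_0,\dots,o_h$. Choose the conductances so that, for $t\le h$, the edge $o_{t-1}o_t$ carries
$$(h-t+1)W+\sum_{t'=t}^hd_{o_{t'}},$$
and so that the last edge carries $\Pi'$. Add $\lceil\Pi'\rceil$ loops at $o_{h+1}$. The only seed is $o_0$, with mass
$$\mu=\Pi'+hW+\sum_{t=0}^hd_{o_t}=O(n^{20}),$$
where we used $d_{o_t}=O(n^3)$.

Each $o_t$ with $t\le h$ now has net mass $d_{o_t}$, and $o_{h+1}$ has net mass $\Pi'\le d_{o_{h+1}}$. The heights $x^\circ$ therefore minimize $F_0$, the objective with $\sigma=0$. Measured in the units of its own layer, every cut-cost is $n^{O(1)}$. So a fixed $\Lambda=n^{O(1)}$, at least $8$, makes all cut-costs at most $1$.

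**Positive regularization.** The largest height is $H=\Lambda_1(\varrho+X)$. Set $\sigma=1/(H^2\operatorname{vol}(V))$. This value does not depend on the secrets, and $\ln(\mu/\sigma)=O(h\log n)$. If $F(x)\le F(x^\star)+1$, then
$$F_0(x)\le F(x)\le F(x^\circ)+1\le F_0(x^\circ)+\tfrac32 .$$
Auxiliary Lemma 1, applied to $F_0$, gives (9). So $x$ determines the secret of every layer.

**The query bound.** Only the edges $v'v''$ depend on the secrets. Seeing one requires activating a vertex of degree $L$, and each such activation can be simulated with at most one probe. Stop the algorithm before its cost would exceed $n^{21}/400=hLn^2/400$. If it has produced an output, decode it and probe the indicated block in each layer. This uses at most $hn^2/400+h\le hn^2/200$ probes.

In a successful run every marked block is hit, and at least half of the layers receive at most $n^2/100$ probes. Fix a layer and condition on the other secrets. By Auxiliary Lemma 4, its marked block is hit within its first $n^2/100$ probes with probability at most $1/5$. By Markov's inequality, this happens in at least half of the layers with probability at most $2/5$. ∎

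**Remark 2 (Normalization).** Fountoulakis et al. (2021) normalize each cut-cost to have maximum exactly $1$. Both lower bounds hold under that convention, and without loops or parallel hyperedges. Add two new vertices $a,b$ to each hyperedge $e$, and add $(1-\max w_e)|x_a-x_b|$ to its Lovász extension. Giving the new vertices height zero and no flow preserves (2) and the degrees of all original vertices. A new vertex reaches the boundary only after its one hyperedge has been seen, so activating it reveals nothing.
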